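# Contextual Dynamic Pricing with Uneven Curvature: A One-Third Moment Threshold and the Limits of Explore-then-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing with bounded linear valuations, binary feedback and unknown noise. Luo, Sun and Liu proved that their Explore-then-UCB policy has regret $\tilde O(T^{2/3})$ when the noise is Lipschitz and revenue falls at most quadratically around the optimal price, with one curvature constant for all contexts. We let this constant $C(x)$ depend on the context and determine how large it may be.

Suppose the contexts are i.i.d. in a fixed dimension and $\mathbb E[C(x)^r]\le A$, where $r$ is known and $A$ is a large enough constant. Up to logarithmic factors, the minimax regret is then $T^{2/(3+r)}$ for $r<1/3$ and $T^{3/5}$ for $r\ge 1/3$. More generally, one fixed-point equation gives the rate for every known tail bound on $C(x)$ above an absolute constant. The lower bound holds with a uniform scalar context and a known linear parameter. The upper bound needs no continuity of the noise.

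We also show that, in dimension at least two, every policy that prices through one linear index fitted on uniformly random prices has worst-case regret $\Omega(T^{2/3})$, even with known noise and bounded curvature. So no tuning of Explore-then-UCB, and no other second phase run on its index, improves its exponent.

## 1 Introduction

A seller who sees only whether each customer buys has to learn demand through her own prices. In the linear valuation model, a customer with context $x_t\in\mathbb R^d$ has valuation $v_t=x_t^\top\theta_0+z_t$. Neither $\theta_0$ nor the distribution $F$ of the noise $z_t$ is known.

Luo, Sun and Liu [11] studied this model under the following condition on the expected revenue $f_x$ and its maximizer $p^*(x)$:
$$f_x(p^*(x))-f_x(p)\le C\,(p^*(x)-p)^2\quad\text{for all contexts }x\text{ and prices }p.\tag{1}$$
Their Explore-then-UCB (ExUCB) policy estimates $\theta_0$ from random prices and then runs a bandit algorithm on the estimated index. Under (1) and a Lipschitz $F$, they proved an upper bound $\tilde O(T^{2/3})$ and a lower bound with exponent $3/5$.

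Condition (1) is imposed only at optimal prices, and those move with the context. Each context therefore has its own best constant $C(x)$. A single cusp in the noise density can make $\sup_xC(x)$ infinite while most customers still have a rounded revenue peak. We ask how far the uniformity in (1) can be relaxed, and whether a policy built like ExUCB can use (1) to beat $T^{2/3}$.

Table 1: Regret bounds for bounded linear valuations and i.i.d. contexts in fixed dimension. In the last two rows, $r$ is known and $A$ is a large enough constant.

| Condition | Upper Bound | Lower Bound |
|---|---|---|
| Lipschitz or arbitrary $F$ | $\tilde O(T^{2/3})$ [15, 6, 18] | exponent $2/3$ [9, 17] |
| $F$ twice smooth everywhere | $\tilde O(T^{3/5})$ [7] | $\Omega(T^{3/5})$ [7] |
| Lipschitz $F$, bounded $C(x)$ | $\tilde O(T^{2/3})$ [11] | exponent $3/5$ [11] |
| The same, plug-in policies, $d\ge2$ | $\tilde O(T^{2/3})$ [11] | $\Omega(T^{2/3})$ (This work) |
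| $\mathbb E[C(x)^r]\le A$, $r\ge1/3$ | $\tilde O(T^{3/5})$ (This work) | $\Omega(T^{3/5})$ (This work) |
| $\mathbb E[C(x)^r]\le A$, $r<1/3$ | $\tilde O(T^{2/(3+r)})$ (This work) | $\Omega(T^{2/(3+r)})$ (This work) |

We make three contributions.

1. We prove a **lower bound for uneven curvature**. If $C(x)$ is only known to be stochastically dominated by a fixed multiple of a variable $\Gamma\ge1$, the minimax regret is at least, up to a logarithm, the solution $M$ of
$$M^{5/3}=T\,\mathbb E\big[\min(\Gamma,\sqrt M)^{1/3}\big].$$
In particular, no moment of order below $1/3$ suffices for the rate $T^{3/5}$. The hard instances have a uniform scalar context, a known $\theta_0$ and a Lipschitz $F$.

2. We give a **matching upper bound**, up to logarithms and a factor polynomial in $d$, by a polynomial-time policy tuned with $M$. Its guarantee holds for arbitrary context sequences and for noise with atoms. One consequence is regret $\tilde O(T^{3/5})$ for i.i.d. contexts when the index $x^\top\theta_0$ has a bounded density and $F''\in L^{4/3}$. The Hölder theory of [7] gives $\tilde O(T^{9/14})$ for this class.

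3. We prove a **barrier for plug-in policies**, a class that contains ExUCB. For $d\ge2$ they have worst-case regret $\Omega(T^{2/3})$ under all the assumptions of [11], even when $F$ is known.

## 2 Related Works

**Non-Contextual Dynamic Pricing.** Kleinberg and Leighton [9] obtained the exponent $2/3$ by hiding a narrow peak in a flat revenue curve. Our first lower bound uses this device, with independent peaks for different groups of contexts as in [3, 5]. The added step is to shape $F$ so that a prescribed small fraction of a uniform population has optimal offsets spread over an interval of constant length.

**Contextual Dynamic Pricing.** Early results for unknown noise include [4, 11, 12, 17]. Regret $\tilde O(T^{2/3})$ is now known for Lipschitz noise [15, 6], and for arbitrary bounded noise with well-conditioned stochastic contexts [18].

The exponent $3/5$ was obtained for twice-smooth noise under strong unimodality [16, 5]. Gong, Zhang, Miao and Zhang [7] removed unimodality and proved the rate $T^{(\beta+1)/(2\beta+1)}$ for $\beta$-Hölder noise. All of these faster rates assume that $F$ is smooth everywhere. Under (1), Gong, You and Zhang [6] reach $T^{3/5}$ if valuations are observed or an accurate classification oracle is supplied. We know of no earlier rates for unbounded, context-dependent curvature.

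Our policy takes its exploration rule from [15]. Absorbing the error of an estimated index into a local regression is an idea of [7], and pricing slightly below the target to cope with atoms appears in [17, 18].

**Bandit Algorithms.** We use the confidence sets of [1], widened for misspecification as in [10]. Grids of several resolutions under one regret budget appear in [8]. Retiring a learner that breaks its own guarantee comes from model selection [14], and our description by bids and debts resembles [13]. The plug-in barrier is related to the $T^{2/3}$ bound for exploration-separated algorithms [2]. Here, however, the pricing rule may learn from every round, and only the direction of the index is restricted.

## 3 Preliminaries

**Problem Setting.** In round $t\le T$ the seller sees $x_t$, posts $p_t$, and observes $y_t=1\{v_t\ge p_t\}$, where $v_t=x_t^\top\theta_0+z_t$. The noise $z_t\sim F$ is independent of $x_t$, $p_t$ and the past. Write
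$$D_x(p)=\mathbb P(x^\top\theta_0+z\ge p),\qquad f_x(p)=pD_x(p),\qquad V(x)=\max_pf_x(p).$$

**Regret Definition.** The regret is $R_T=\sum_{t\le T}\big(V(x_t)-f_{x_t}(p_t)\big)$.

**Technical Assumptions.** We scale the known bound on valuations to one. The following are then the assumptions of [11].

**Assumption 1** *(Boundedness) $\|x_t\|_\infty\le1$, $\|\theta_0\|_1\le W$ for a known $W\ge1$, and $v_t\in[0,1]$.*

**Assumption 2** *(Regular contexts) The contexts are i.i.d., and the second-moment matrix of $(1,x_t)$ is positive definite.*

**Assumption 3** *(Lipschitz noise) $F$ is Lipschitz.*

**Assumption 4** *(Uniform curvature) Condition (1) holds with a finite $C$.*

Our upper bound uses Assumption 1 alone. Our hard instances also satisfy Assumptions 2 and 3, with constants that do not depend on $T$.

**Definition 1** *Fix a measurable choice $p^*(x)\in[0,1]$ of maximizer of $f_x$. The curvature $C(x)\in[1,\infty]$ is the smallest $C\ge1$ such that $V(x)-f_x(p)\le C(p^*(x)-p)^2$ for all $p\in[0,1]$, and is $\infty$ if there is none.*

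Our results hold for every choice of $p^*$. Let $C_0\ge1$ be the absolute constant of Proposition 1 below.

**Definition 2** *For a random variable $\Gamma\in[1,\infty]$, let $\mathcal P(\Gamma)$ be the set of instances that satisfy Assumption 1, have i.i.d. contexts, and obey*
$$\mathbb P\big(C(x)>C_0\gamma\big)\le\mathbb P(\Gamma>\gamma)\quad\text{for all }\gamma\ge1 .$$
*Let $M_T(\Gamma)$ be the solution of $M^{5/3}=T\,\mathbb E[(\Gamma\wedge\sqrt M)^{1/3}]$.*

For $M\ge1$, the expectation lies in $[1,M^{1/6}]$, and its ratio to $M^{5/3}$ is continuous and strictly decreasing. So the solution is unique and lies in $[T^{3/5},T^{2/3}]$.

## 4 Algorithm

Our policy, *Multi-Grid Bidding*, has one tuning parameter, a regret budget $M\in[1,T]$.

The intuition is as follows. Evaluating one price to accuracy $\Delta$ costs about $1/\Delta$ in regret. On a grid of spacing $w$, the budget therefore buys accuracy $1/(Mw)$. A context with curvature $C$ loses $Cw^2$ by rounding to that grid. Its best grid gives an error of about $C^{1/3}M^{-2/3}$, which explains the one-third moment. The policy does not know $C(x)$, so it lets all the grids compete.

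Set
$$\eta=M^{-1/2},\quad \lambda=\frac1{(1+2W)^2T},\quad \ell=\log(1+T/\lambda),\quad H=(d+2)\ell,\quad \beta=2\sqrt H .$$

**Estimation of the Index.** Let $q_t=\mathbb E z+x_t^\top\theta_0$ and $\tilde x_t=(1,x_t)$. A uniform price on $[0,1]$ sells with probability $q_t$. Let $\Lambda_0=\lambda I+\sum\tilde x_s\tilde x_s^\top$, and let $\hat q_t$ be $\tilde x_t^\top\Lambda_0^{-1}\sum\tilde x_sy_s$ clipped to $[0,1]$. Both sums run over past exploration rounds.

**Bidders.** A bidder is a triple $(w,j,P)$ consisting of

- a spacing $w\in\{\eta,2\eta,4\eta,\dots\}$ with $w\le1$,
- an integer $j$ with $|jw|\le1$,
- a price level $P\in\{1,\frac12,\frac14,\dots\}$ with $P\ge\eta$.

Put $\Delta_w=1/(Mw)$ and $\epsilon=36\Delta_w/P$. In round $t$ the bidder proposes the price $p=\hat q_t+jw$, with feature vector $\phi=(1,p,x_t)$. From the $n$ rounds it has won so far, it forms $\Lambda=\lambda I+\sum\phi_s\phi_s^\top$ and $\hat\xi=\Lambda^{-1}\sum\phi_sy_s$. Its bid is
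$$pU-150\sqrt H\,\Delta_w,\qquad U=\min\big\{1,\ \phi^\top\hat\xi+(\beta+\epsilon\sqrt n)\|\phi\|_{\Lambda^{-1}}+\epsilon\big\}.\tag{2}$$

---

**Algorithm 1** Multi-Grid Bidding

**Input:** $T,M,W$. Every bidder starts with zero debt.

**For** $t=1,\dots,T$, observe $x_t$ and do the following.

1. **(Exploration round)** If $\beta\|\tilde x_t\|_{\Lambda_0^{-1}}>\eta$, post a uniform price on $[0,1]$ and end the round.
2. **(Pricing round)** Otherwise collect the bid (2) from every unretired bidder whose price lies in $(P/2,P]$.
3. If no bid is positive, post the price $0$, set $I_t=0$ and end the round.
4. Otherwise let $I_t$ be the highest bid. Post the winner's price $p_t$ and add $I_t-p_ty_t$ to the winner's debt.
5. Retire the winner permanently if its debt exceeds $3H^{3/2}/\Delta_w$.

---

Each round evaluates $O(\sqrt M)$ bids. An unknown horizon can be handled by doubling.

## 5 Regret Analysis

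### 5.1 Upper Bound

The linear models of many bidders may be badly wrong, because $F$ is arbitrary. The debt limit caps the harm that each can do. We only need one bidder with a good model for each context. The next lemma supplies it, because demand is nearly affine just below an optimal price.

**Lemma 1** *Fix a context $x$ with $p^*=p^*(x)>0$, and write $V=V(x)$. For $0\le h\le p^*/2$:*

*(a) $V-f_x(p^*-h)\le h$ and $\big|D_x(p^*-h)-V/p^*\big|\le2h/p^*$.*

*(b) If $C(x)<\infty$, then $\big|D_x(p^*-h)-V/p^*-Vh/p^{*2}\big|\le2C(x)h^2/p^*$.*

**Theorem 1** *Let Assumption 1 hold, $T\ge4$ and $M\in[1,T]$. For any context sequence, possibly chosen adaptively, Algorithm 1 satisfies*
$$\mathbb E R_T\le21H^2\ell^2M+308\sqrt H\,M^{-2/3}\sum_{t=1}^T\mathbb E\big[(C(x_t)\wedge\sqrt M)^{1/3}\big].$$

Both results are proved in Appendix A.

**Remark 1** *Take $M=T^{3/5}$ and fix $d$. Theorem 1 gives $\tilde O(T^{3/5})$ under Assumptions 1 and 4, which matches the lower bound of [11]. The same tuning gives $\tilde O(T^{7/10})$ under Assumption 1 alone.*

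### 5.2 Lower Bounds

We begin with a population in which a fraction $\nu$ may have curvature of order $\gamma$.

**Proposition 1** *There are absolute constants $C_0,c_0,T_0$ with the following property. Let $T\ge T_0$, $T^{-1/4}\le\nu\le1$ and $1\le\gamma\le(\nu T)^{1/3}$. Let $x_t$ be uniform on $[0,1]$ and $\theta_0=1/6$. For every policy there is an $F$ satisfying Assumptions 1–3, with an absolute Lipschitz constant, such that*
$$\sup_xC(x)\le C_0\gamma,\qquad\mathbb P(C(x)>C_0)\le\nu,\qquad\mathbb E R_T\ge c_0\,(\nu T)^{3/5}\gamma^{1/5}.$$

The construction bends $F$ so that the optimal offsets $p^*(x)-x\theta_0$ of a $\nu$-fraction of customers fill an interval of constant length. Many narrow peaks are hidden in this interval. The remaining customers are too costly to use as probes, so the seller has only $O(\nu T)$ cheap rounds in which to find the peaks.

Optimizing over $\nu$ and $\gamma$ matches Theorem 1 for every tail bound.

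**Theorem 2** *There is an absolute $c>0$ such that, for every $\Gamma$, every $d\ge1$ and every $T\ge T_0$,*
$$\frac{c\,M_T(\Gamma)}{(\log T)^{2/3}}\ \le\ \inf_{\rm policies}\ \sup_{\mathcal P(\Gamma)}\mathbb E R_T\ \le\ \tilde O\big(d^2M_T(\Gamma)\big).$$

**Corollary 1** *Fix $d$, $r>0$ and $A\ge2C_0^r$. Consider the instances with Assumption 1, i.i.d. contexts and $\mathbb E[C(x)^r]\le A$. Their minimax regret is $\Omega(T^{a})$ and $\tilde O(T^{a})$, where*
$$a=\max\Big\{\frac35,\ \frac2{3+r}\Big\}.$$

These three results are proved in Appendix B.

Algorithm 1 uses the whole vector $x_t$ in its local regressions. Our second lower bound shows that an index fitted on random prices cannot replace it.

**Definition 3** *A plug-in policy marks some rounds as exploration rounds. In those it posts a fresh uniform price from a fixed interval containing $[0,1]$. Its record consists of a random seed, all past contexts, and the prices and outcomes of past exploration rounds.*

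- *The record and $x_t$ determine whether round $t$ explores.*
- *The record alone determines a vector $\hat\theta_t$.*
- *In any other round, $p_t$ is an arbitrary randomized function of $x_t^\top\hat\theta_t$ and the complete history before round $t$.*

ExUCB is a plug-in policy under every tuning. So are the policy of [15] for linear valuations and the random-exploration policy of [6] with a linear regression oracle. The definition allows any estimator and any number of refits.

**Theorem 3** *Fix $d\ge2$ and let the contexts be uniform on the unit ball. There is one noise distribution $F$ with the following property. For all large $T$ and every plug-in policy, some $\theta_0$ satisfies Assumptions 1–4, with constants independent of $T$, and gives $\mathbb E R_T\ge cT^{2/3}$. The constant $c>0$ depends only on $d$ and the exploration interval.*

The instance has two nearly tied revenue peaks, and the sign of $x^\top\theta_0$ decides which is higher. An error in the direction of $\hat\theta_t$ then has a first-order cost, although each peak is smooth. Strong unimodality, as assumed in [16, 5], excludes such instances. The proof is in Appendix C.

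## 6 An Example

The moment condition follows from an integrability condition on the noise, provided the index has a bounded density.

**Proposition 2** *Let Assumption 1 hold with i.i.d. contexts, and let $x^\top\theta_0$ have a density bounded by $\rho$. Suppose $F$ has an absolutely continuous density $F'$ with $\|F''\|_{L^{1+r}}\le L$, where $r>0$. Then $\mathbb E[C(x)^r]$ is bounded in terms of $r$, $\rho$ and $L$. In particular, if $r=1/3$ and $d$ is fixed, Algorithm 1 with $M=T^{3/5}$ has regret $\tilde O(T^{3/5})$.*

The proof is in Appendix D. The case $r=1/3$ allows density cusps of the form $|u-u_0|^s$ for any $s>1/4$. Distributions in this class are in general only $5/4$-Hölder, for which the bound of [7] is $\tilde O(T^{9/14})$.

## 7 Conclusion

For i.i.d. contexts in fixed dimension, a bounded one-third moment of the curvature is enough for regret $\tilde O(T^{3/5})$, and no smaller moment is. In dimension two or more, plug-in policies remain at $T^{2/3}$ in the worst case even when the curvature is bounded. We have not optimized the logarithms or the dependence on $d$. Our optimal tuning also uses the tail bound, and we make no claim of optimal adaptation to an unknown one.

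## A Proof of the Upper Bound

### A.1 Proof of Lemma 1

Put $p=p^*-h\ge p^*/2$. Monotonicity of demand and optimality of $p^*$ give
$$V/p^*\le D_x(p)\le V/p.$$
Since $V\le p^*$, both claims of (a) follow.

For (b), use the identity
$$D_x(p)-\frac V{p^*}-\frac{Vh}{p^{*2}}=\frac1p\Big(\frac{Vh^2}{p^{*2}}-\big(V-f_x(p)\big)\Big).$$
Definition 1 at the price $0$ gives $V\le C(x)p^{*2}$. So both $Vh^2/p^{*2}$ and $V-f_x(p)$ lie in $[0,C(x)h^2]$, which proves (b). ∎

### A.2 Proof of Theorem 1

We use two results of [1], namely its Theorem 1 and Lemma 11. Let $\phi_s$ be predictable vectors, and let $e_s$ be conditionally centered and $\frac12$-sub-Gaussian. Put $\Lambda_n=\lambda I+\sum_{s\le n}\phi_s\phi_s^\top$ and $G_n=\log(\det\Lambda_n/\det\lambda I)$. Then, with probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{s\le n}e_s\phi_s\Big\|^2_{\Lambda_n^{-1}}\le\tfrac14G_n+\tfrac12\log(1/\delta).\tag{3}$$
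Also, deterministically,
$$\sum_{s\le n}\min\{1,\|\phi_s\|^2_{\Lambda_{s-1}^{-1}}\}\le2G_n.\tag{4}$$
All our features have coordinates in $[-1,1]$, so $G_n\le H$. Note also that $\ell\ge2\log T$ and $H\ge3\ell>8$.

**Step 1: the good event.** There are at most $1+\log_2\sqrt T\le\min(\ell,\sqrt T)$ spacings, and at most as many price levels. For each pair $(w,P)$ there are at most $3/w$ values of $j$. Hence there are at most $6T$ bidders.

Apply (3) with $\delta=1/(7T^2)$ in two ways:

- to the exploration rounds, with $e_s=y_s-q_s$;
- to the rounds won by each bidder, with $e_s=y_s-D_{x_s}(p_s)$.

With probability at least $1-1/T$, all the norms in (3) are at most $\sqrt H$. Steps 2 and 3 take place on this event.

The parameter $(\mathbb Ez,\theta_0)$ has norm at most $1+2W\le\lambda^{-1/2}$. So in every pricing round
$$|\hat q_t-q_t|\le(\sqrt H+1)\|\tilde x_t\|_{\Lambda_0^{-1}}\le\eta.\tag{5}$$

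**Step 2: accurate bidders are never retired.** Call a bidder *accurate* if there is a $\xi$ with $\|\xi\|_2\le\lambda^{-1/2}$ such that $|D_{x_s}(p)-\xi^\top\phi|\le\epsilon$ for its proposal in every pricing round $s$. The event in Step 1 does not involve $\xi$, so $\xi$ may depend on the whole trajectory.

For an accurate bidder, $\Lambda(\hat\xi-\xi)$ is the sum of a noise term, a regularization term and an approximation term. Their $\Lambda^{-1}$-norms are at most $\sqrt H$, $1$ and $\epsilon\sqrt n$. Therefore, whenever it bids,
$$0\le U-D_{x_s}(p)\le2(\beta+\epsilon\sqrt n)\min\{1,\|\phi\|_{\Lambda^{-1}}\}+2\epsilon.\tag{6}$$
Sum (6) over its first $n$ wins. By (4) and Cauchy–Schwarz,
$$\sum\big(U_s-D_{x_s}(p_s)\big)\le2(\beta+\epsilon\sqrt n)\sqrt{2Hn}+2\epsilon n\le6H\sqrt n+4\sqrt H\epsilon n .$$
The price is a coordinate of $\phi_s$, so Step 1 also gives
$$\Big|\sum p_se_s\Big|\le\sqrt{(\lambda+n)H}\le H\sqrt n.$$
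Since $p_s\le P\le1$ and $P\epsilon=36\Delta_w$, its debt after $n$ wins is at most
$$7H\sqrt n+(144-150)\sqrt H\Delta_wn\ \le\ \frac{49}{24}\frac{H^{3/2}}{\Delta_w}.$$
This is below the limit, so the bidder is never retired.

**Step 3: the winning bid is nearly $V(x_t)$.** Fix a pricing round $t$, and abbreviate $C=C(x_t)$, $p^*=p^*(x_t)$ and $V=V(x_t)$. The number $(M(C\wedge\sqrt M))^{-1/3}$ lies in $[\eta,1]$. Let $w$ be the largest spacing not exceeding it. Then
$$\Delta_w\le2(C\wedge\sqrt M)^{1/3}M^{-2/3}.\tag{7}$$
One of two cases holds:

- (i) $C\le\sqrt M$, and then $Cw^2\le\Delta_w$.
- (ii) $C>\sqrt M$, and then $w=\eta=\Delta_w$.

If $p^*<6w$, then $V\le Cp^{*2}\le36\Delta_w$ in case (i) and $V\le p^*\le6\Delta_w$ in case (ii). Since $I_t\ge0$, we get $V-I_t\le36\Delta_w$.

Now suppose $p^*\ge6w$. Choose $j$ with $p^*-q_t-jw\in[w,2w)$. For a pricing round $s$, put
$$p^{(s)}=\hat q_s+jw,\qquad h_s=p^*-p^{(s)}+(x_s-x_t)^\top\theta_0 .$$
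By (5), $h_s\in[0,3w]$. Since the noise is common to all contexts,
$$D_{x_s}(p^{(s)})=D_{x_t}(p^*-h_s).$$
In round $t$ itself, $p^{(t)}=p^*-h_t\in[3w,p^*]$. So $|jw|\le1$, and there is a price level $P$ with $p^{(t)}\in(P/2,P]$. It satisfies $P<2p^*$.

We claim that the bidder $(w,j,P)$ is accurate. Use Lemma 1(b) in case (i) and Lemma 1(a) in case (ii). Then $D_{x_s}(p^{(s)})$ differs from a fixed affine function of $h_s$ by at most $18\Delta_w/p^*\le\epsilon$. Moreover, $h_s$ is linear in $(1,p^{(s)},x_s)$. The slope of the affine function is at most $1/p^*\le\sqrt T/6$. Hence its coefficient vector satisfies
$$\|\xi\|_2\le1+(2+2W)\sqrt T/6\le\lambda^{-1/2},$$
which proves the claim.

By Step 2 this bidder bids in round $t$. By (6) its bid is at least $f_{x_t}(p^{(t)})-150\sqrt H\Delta_w$. Also $V-f_{x_t}(p^{(t)})\le9\Delta_w$, by Definition 1 in case (i) and Lemma 1(a) in case (ii). In all cases, therefore,
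$$V(x_t)-I_t\le154\sqrt H\,\Delta_w.\tag{8}$$

**Step 4: summation.** By (4), there are at most $2H\beta^2/\eta^2=8H^2M$ exploration rounds.

A debt grows by at most one per round. So every final debt is at most $3H^{3/2}Mw+1\le4H^{3/2}Mw$. Summing over bidders gives, on every trajectory,
$$\sum_{\text{pricing rounds}}(I_t-p_ty_t)\le12H^{3/2}\ell^2M .$$

Finally, $\mathbb ER_T=\mathbb E\sum_t(V(x_t)-p_ty_t)$. In each pricing round, split the summand as $(V(x_t)-I_t)+(I_t-p_ty_t)$, and bound the first part by (7) and (8). The complement of the good event contributes at most $1$. Adding these bounds proves the theorem. ∎

## B Proofs for Uneven Curvature

### B.1 A family of noise distributions

In Appendices B and C we build valuations in $[0,6]$ and divide by $6$ at the end. This changes regrets, curvatures and Lipschitz constants by a factor of at most $6$.

For $\kappa\in[0,1/10]$, define
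$$g(u)=\begin{cases}1,&u\le0,\\1+u^2/2,&0\le u\le1,\\u+\frac12+\frac\kappa2(u-1)^2,&u\ge1,\end{cases}\qquad\tau(u)=\min\{1,(4-u)_+^2\}.$$
Let $\chi\ge0$ be supported in $[1,2]$, with a Lipschitz derivative and $|\chi'|\le1/3$. Put
$$S(u)=\tau(u)\,\frac{1+\chi(u)}{g(u)}.$$
On $[1,2]$ we have $1.5\le g\le2.55$ and $1\le g'\le1.1$. So $\chi'g<(1+\chi)g'$ there, and $S$ is nonincreasing. Thus $S$ is the survival function of a variable $\zeta\in[0,4]$. It has an absolute Lipschitz constant, and $1/3\le S\le2/3$ on $[1,2]$.

Consider a customer with valuation $q+\zeta$, where $q\in[0,2]$. The price $q+u$ earns
$$r_q(u)\,(1+\chi(u))\,\tau(u),\qquad\text{where }r_q(u)=\frac{q+u}{g(u)}.$$

**Lemma 2** *Suppose the revenue is maximized at an offset $u^*\le2$. Then the curvature is at most $C_1(1+\|\chi''\|_\infty)$, where $C_1$ is absolute. If $\chi(u^*)=0$, it is at most $C_1$.*

*Proof.* On $[-2,3]$ the revenue has a derivative with Lipschitz constant $O(1+\|\chi''\|_\infty)$, and this derivative vanishes at $u^*$. This handles $u\le3$. For $u>3$ we have $|u-u^*|\ge1$, and the revenue is bounded.

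If $\chi(u^*)=0$, then the revenue is at least $r_q$ on $[-q,3]$, with equality at $u^*$. So $u^*$ also maximizes $r_q$ there, and we may apply the same argument to $r_q$. ∎

Let $\psi(s)=16s^2(1-s)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Then $\max\psi=1$, $|\psi'|\le4$ and $|\psi''|\le32$.

### B.2 Proof of Proposition 1

**Step 1: the baseline.** Take $\kappa=\nu/10$. For $u>0$ let $Q(u)=g(u)/g'(u)-u$. Then
$$Q'=-\frac{gg''}{g'^2}<0,\qquad r_q'=\frac{g'}{g^2}\,(Q-q),\qquad Q(0+)=\infty .$$
On $[1,2]$ we have $\kappa\le|Q'|\le3\kappa$ and $1/7\le g'/g^2\le1/2$.

Let $q_0=Q(2)\in[0.3,0.5]$. The valuation is $x+q_0+\zeta$ with $x$ uniform on $[0,1]$, so $q=q_0+x$. The function $r_q$ has the unique maximizer $m=Q^{-1}(q)\in(0,2]$, and $1/2\le r_q\le2$ on $[1,2]$. For an interval $J\subset[1,2]$,
$$\kappa|J|\le\mathbb P(m\in J)\le3\kappa|J|.\tag{9}$$
Integrating $r_q'$ gives, for $u\in[1,2]$,
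$$\tfrac1{14}\kappa(u-m)^2\le r_q(m)-r_q(u)\le\tfrac34\kappa(u-m)^2\quad\text{if }m\ge1,\tag{10}$$
$$r_q(m)-r_q(u)\ge\tfrac1{14}\kappa(u-1)^2\quad\text{if }m<1.\tag{11}$$

**Step 2: the hidden peaks.** Put $K_0=13344$, $\delta=1/(120K_0)$ and $b_*=(\gamma/(\kappa^7T^2))^{1/10}$. The hypotheses give $b_*^{10}\le10^7(\nu^4T)^{-5/3}\le10^7$, so $13\delta b_*\le1$. Define
$$N=\Big\lceil\frac1{13\delta b_*}\Big\rceil,\qquad b=\frac1{13N},\qquad\Delta=3\kappa b^2,\qquad K=\Big\lceil K_0\sqrt{\gamma/\kappa}\Big\rceil .$$
Then $\delta b_*/2\le b\le\delta b_*$.

For $n\le N$, call $J_n=[1+(13n-1)b,\ 1+13nb)$ a *core*. The cores are at distance at least $12b$ from each other and from $1$. Split each core into $K$ equal cells. Independently for each $n$, choose one cell of $J_n$ uniformly at random, and let $a_n$ be its left endpoint. Set
$$\chi(u)=\Delta\sum_{n\le N}\psi\big(K(u-a_n)/b\big).$$
Using $\gamma^3\le10\kappa T$, we obtain
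$$\|\chi'\|_\infty\le12\kappa bK\le24K_0\delta\Big(\frac{\gamma^3}{\kappa T}\Big)^{1/5}\le\frac13,\qquad\|\chi''\|_\infty\le96\kappa K^2\le384K_0^2\gamma .$$

A peak adds at most $2\Delta$ to the revenue, while $\kappa(12b)^2/14\ge3\Delta$. This has two consequences.

- **(F1)** If $m<1$, every offset in a core has regret at least $\Delta$. This follows from (11).
- **(F2)** If $m\in J_n$, every offset outside the chosen cell of $J_n$ has regret at least $\Delta/4$.

To see (F2), use (10). The center of the chosen cell earns at least $r_q(m)-\frac34\kappa b^2+\Delta/2=r_q(m)+\Delta/4$. Offsets in other cores, and offsets where $\chi=0$, earn at most $r_q(m)$.

Every optimal offset is at most $2$, since $r_q$ strictly decreases beyond $m$. When $m<1$, (F1) shows that $\chi$ vanishes at the optimum. By (9), $\mathbb P(m\ge1)\le3\kappa\le\nu$. Lemma 2 now gives both curvature claims, with an absolute $C_0$.

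**Step 3: the peaks are rarely found.** Probabilities now include the random choice of cells. We show that
$$\mathbb ER_T\ge\kappa T\Delta/416.\tag{12}$$
We may assume that $\mathbb ER_T\le\kappa T\Delta$.

Say that round $t$ *visits* a set if $p_t-q_0-x_t$ belongs to it. By (9) and (F1), the expected number of visits to cores is at most
$$3\kappa T+\mathbb ER_T/\Delta\le4\kappa T.$$

Put $t_0=\kappa bT$. Then $t_0\ge\frac\delta2\kappa^{3/10}T^{4/5}\ge32$ for $T\ge T_0$. Put $n_0=\lceil416t_0\rceil\le417t_0$. For each core consider three events:

- $A_n$: fewer than $t_0/2$ rounds have $m\in J_n$.
- $B_n$: the core $J_n$ is visited more than $n_0$ times.
- $E_n$: at least $t_0/4$ of the first $n_0$ visits to $J_n$ fall in its chosen cell.

By (9) and Chebyshev's inequality, $\mathbb P(A_n)\le4/t_0\le1/8$. By Markov's inequality,
$$\frac1N\sum_n\mathbb P(B_n)\le\frac{4\kappa T}{Nn_0}=\frac{52t_0}{n_0}\le\frac18 .$$

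To bound $\mathbb P(E_n)$, fix the cells of all other cores. Stop the history after the $n_0$-th visit to $J_n$, or at time $T$ if that comes first. Let $\mathbb P_i$ be its law when cell $i$ is chosen, and $\mathbb P_0$ its law when $J_n$ has no peak. Let $N_i$ count the visits to cell $i$ in the stopped history. Since $\sum_iN_i\le n_0$,
$$\frac1K\sum_i\mathbb P_0(N_i\ge t_0/4)\le\frac{4n_0}{t_0K}\le\frac18 .$$

The purchase probabilities under $\mathbb P_0$ and $\mathbb P_i$ differ only in cell $i$. There they lie in $[1/3,2/3]$ and differ by at most $2\Delta/3$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\Delta^2\mathbb E_0N_i$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{\frac{\Delta^2n_0}K}\le\sqrt{\frac{3753}{K_0}\Big(\frac b{b_*}\Big)^5}\le\frac18 .$$
Hence $\mathbb P(E_n)\le1/4$.

In expectation, at least $N/2$ cores therefore avoid all three events. For such a core, at least $t_0/4$ rounds have $m\in J_n$ and miss the chosen cell. By (F2) these rounds cost at least $t_0\Delta/16$. Different cores involve different rounds, so $\mathbb ER_T\ge Nt_0\Delta/32$, which is (12).

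Finally, $\kappa T\Delta\ge\frac34\delta^2\gamma^{1/5}(\kappa T)^{3/5}$. Some choice of cells has regret at least the average. ∎

### B.3 Proof of Theorem 2

Let $M=M_T(\Gamma)$. On $\mathcal P(\Gamma)$ we have
$$T\,\mathbb E[(C(x)\wedge\sqrt M)^{1/3}]\le C_0^{1/3}M^{5/3}.$$
So the upper bound follows from Theorem 1.

For the lower bound, let $\gamma$ maximize the upper semicontinuous function $s\mapsto s^{1/3}\mathbb P(\Gamma\ge s)$ on $[1,\sqrt M]$. Put $\nu=\mathbb P(\Gamma\ge\gamma)$. Comparison with $s=1$ gives $\nu\ge\gamma^{-1/3}\ge T^{-1/9}$. Moreover,
$$\frac{M^{5/3}}T=1+\int_1^{\sqrt M}\tfrac13s^{-2/3}\,\mathbb P(\Gamma>s)\,ds\le\nu\gamma^{1/3}\Big(1+\tfrac16\log M\Big)\le\nu\gamma^{1/3}\log T .$$
Together with $\gamma\le\sqrt M$, this yields
$$(\nu T)^{3/5}\gamma^{1/5}\ge\frac M{(\log T)^{3/5}},\qquad(\nu T)^{2/3}\ge\frac M{(\log T)^{2/3}} .$$

Apply Proposition 1 with $\nu$ and $\gamma\wedge(\nu T)^{1/3}$. The resulting instance belongs to $\mathcal P(\Gamma)$. Its regret is at least $c_0$ times the smaller of the two left-hand sides above. For $d>1$, append independent uniform coordinates with zero coefficients. ∎

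### B.4 Proof of Corollary 1

If $r\ge1/3$, then $\mathbb E[C(x)^{1/3}]\le A$. Use Theorem 1 with $M=T^{3/5}$, and Proposition 1 with $\nu=\gamma=1$.

If $r<1/3$, then $\mathbb E[(C(x)\wedge\sqrt M)^{1/3}]\le AM^{1/6-r/2}$. Use Theorem 1 with $M=T^{2/(3+r)}$. For the lower bound, take $\gamma=T^{1/(3+r)}$ and $\nu=\gamma^{-r}$. Then $\gamma^3=\nu T$ and $\nu\ge T^{-1/10}$. The instance of Proposition 1 satisfies
$$\mathbb E[C(x)^r]\le C_0^r(1+\nu\gamma^r)=2C_0^r,$$
and its regret is at least $c_0\gamma^2=c_0T^{2/(3+r)}$. ∎

## C Proof of Theorem 3

In this appendix $c_1,c_2,c_3$ are positive constants that depend at most on $d$ and the exploration interval.

**Step 1: the instances.** In Appendix B.1 take $\kappa=0$ and
$$\chi(u)=\tfrac1{48}\big(\psi(4u-4)+\psi(4u-7)\big).$$
The valuation is $\frac12+s+\zeta$ with $s=x^\top\theta_0$. Put $\varepsilon=T^{-1/3}$. In instance $i\in\{1,2\}$, $\theta_0$ is $\varepsilon$ times the $i$-th coordinate vector.

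Write $f_s(p)=pS(p-\frac12-s)$. Then
$$V(s)=\max_u\big\{(\tfrac12+u)S(u)+sS(u)\big\}.$$
At $s=0$ the maximum is $49/48$, and it is attained exactly at $u_1=9/8$ and $u_2=15/8$. As $s\to0$, all maximizers approach this pair. So for large $T$, Lemma 2 gives Assumption 4 with an absolute constant. Assumptions 1–3 are immediate.

The same convergence, with $\alpha_k=S(u_k)$, gives
$$V(s)=V(0)+\tfrac12(\alpha_1+\alpha_2)s+\tfrac12(\alpha_1-\alpha_2)|s|+o(|s|),\qquad\alpha_1>\alpha_2.\tag{13}$$

**Step 2: the cost of a wrong direction.** Let $\tilde p_t$ be the output of the policy's pricing rule, evaluated in exploration rounds as well. Replacing a negative output by $0$ only lowers its regret. We may thus assume that its regret $\tilde r_t$ lies in $[0,2]$.

Condition on the history before round $t$ and on the randomness of the rule. Then $\tilde p_t$ is a function of $Z=x_t^\top\hat\theta_t$. Let $\bar s=\mathbb E[s\mid Z]$. We claim that, uniformly in $p\ge0$,
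$$\mathbb E[f_s(p)\mid Z]\le V(\bar s)+O(\varepsilon^2).\tag{14}$$
For $p\le3$, expand $f_s(p)$ around $\bar s$, using that $S$ has a Lipschitz derivative on $(-\infty,3)$. For $p>3$ and large $T$, we have $f_s(p)\le p/(p-s)\le1+\varepsilon\le V(\bar s)$.

Let $\omega_t=\hat\theta_t/\|\hat\theta_t\|_2$, with $\omega_t=0$ if $\hat\theta_t=0$. By symmetry of the ball, $\bar s=(x_t^\top\omega_t)(\omega_t^\top\theta_0)$. So in instance $i$, both $s$ and $\bar s$ have mean zero, and $\mathbb E|\bar s|=|\omega_{t,i}|\,\mathbb E|s|$. Combining (13) and (14),
$$\mathbb E_i\tilde r_t\ge c_1\varepsilon\,\mathbb E_i\big[1-|\omega_{t,i}|\big]-o(\varepsilon).\tag{15}$$
The error term is uniform over $t$ and over policies.

**Step 3: the record cannot reveal the direction.** Let $N$ be the number of exploration rounds. Each has expected regret at least $c_2$, because prices in $[5,6]$ never sell. Put $n=\lfloor\delta T^{2/3}\rfloor$ for a small constant $\delta>0$. If $\mathbb E_iN\ge n/100$ for some $i$, we are done. So assume the opposite for both instances. Then $\mathbb P_i(N>n)\le1/100$.

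Both $\sqrt S$ and $\sqrt{1-S}$ are Lipschitz. Hence, for every context and price, the two laws of the outcome have Hellinger affinity at least $1-c_3\varepsilon^2$. Every other entry of the record has the same conditional law in both instances.

Stop the record just before the outcome of the $(n+1)$-st exploration round. By backward induction over rounds, the two stopped records have affinity at least $(1-c_3\varepsilon^2)^n$. Their total variation distance is therefore at most $\sqrt{2c_3\delta}$.

The full record equals the stopped one when $N\le n$. So the two full records are at distance at most $\sqrt{2c_3\delta}+1/100$, which is at most $1/10$ for small $\delta$. Since $\omega_t$ is a function of the record and $|\omega_{t,1}|+|\omega_{t,2}|\le\sqrt2$,
$$\sum_{i=1,2}\mathbb E_i\big[1-|\omega_{t,i}|\big]\ge2-\sqrt2-\tfrac1{10}>\tfrac25 .$$

Finally, $R_T\ge\sum_t\tilde r_t-2N$. With (15),
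$$\mathbb E_1R_T+\mathbb E_2R_T\ge\Big(\tfrac25c_1-\tfrac1{25}\delta-o(1)\Big)T^{2/3}.$$
Taking $\delta$ small completes the proof. ∎

## D Proof of Proposition 2

The noise is supported on an interval of length at most one, so $F'\le\|F''\|_{L^1}\le L$. Since valuations are nonnegative, $D_x(p)\ge1-Lp$. Hence $V(x)\ge1/(4L)$.

Put $q=x^\top\theta_0$ and $u^*=p^*(x)-q$. The first-order condition is $1-F(u^*)=p^*F'(u^*)$. It gives
$$F'(u^*)=\frac{V(x)}{p^{*2}}\ge\frac1{4L},\qquad q=Q(u^*),\quad\text{where }Q(u)=\frac{1-F(u)}{F'(u)}-u .$$
The open set $O=\{F'>1/(8L)\}$ has measure at most one. On it, $Q$ is locally absolutely continuous and $|Q'|\le2+64L^2|F''|$.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function of $F''$. We have $f_x'(p^*)=0$ and $f_x''(p)=-2F'(p-q)-pF''(p-q)$. Taylor's formula therefore gives $C(x)\le2L+\mathcal M(u^*)$. By the area formula,
$$\mathbb E[C(x)^r]\le\rho\int\sum_{u\in O:\,Q(u)=q}\big(2L+\mathcal M(u)\big)^r\,dq\le\rho\int_O(2L+\mathcal M)^r\big(2+64L^2|F''|\big)\,du .$$
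Hölder's inequality and the maximal theorem in $L^{1+r}$ bound the last integral in terms of $r$ and $L$. The regret claim follows from Theorem 1. ∎
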